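# Line Search Squares the Delay in Asynchronous Frank-Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. proved that asynchronous block-coordinate Frank-Wolfe with predefined step sizes loses at most a factor linear in the expected delay $\kappa$. Their delay analysis excludes line search. We show that with exact line search the worst-case loss has order $\kappa^2$. The lower bound holds with constant delays, uniformly sampled blocks and unique oracle answers, so $T$ workers can be slower than one by a factor of order $T$. For a single block, we determine the worst-case error of every delay sequence up to an absolute constant. For quadratic objectives on a single block, we also determine the loss for a broad class of delay distributions. It has order $\kappa^{3/2}$ for Pareto delays and $\kappa^{3/2}\sqrt{\log\kappa}$ for Poisson delays.

## 1 Introduction

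Frank-Wolfe (FW) methods access their feasible set only through linear minimization. Consider the problem

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal M=\mathcal M_1\times\dots\times\mathcal M_n,\tag{1}$$

with $f$ convex and differentiable and each $\mathcal M_i$ compact and convex. Here the linear oracle splits into $n$ block oracles. Lacoste-Julien et al. [2] call one random block oracle per iteration. Wang et al. [1] let many workers call them asynchronously, and apply answers that were computed at old iterates.

The analysis in [1] regards a delayed answer as an approximate one. This works because predefined step sizes limit how far the iterate moves while a worker computes. Line search gives no such limit, and the delay theorem [1, Theorem 4] excludes it. Yet the undelayed theorems of [1] cover line search, and its structural SVM experiments use it. One might expect the exclusion to be technical, since a line search never accepts a harmful update.

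We show that the exclusion is necessary. In normalized units, a line-search step of length $a$ may gain only $a^2$ while reducing the usefulness of every pending answer by $a$. Thus $\kappa$ steps of length $1/\kappa$ can spoil an answer almost completely while gaining only $1/\kappa$. The spoiled answer produces another step of length $1/\kappa$, and the process sustains itself.

**Contributions.**

- A convergence bound for the line-search variant, for any minibatch size and unbounded delays, that is quadratic in the expected delay (Theorem 1).
- An example without ties showing that the quadratic dependence cannot be improved (Theorem 2).
- For one block, matching upper and lower bounds for every delay sequence (Theorem 3).
- For one block and quadratic objectives, matching bounds for a class of distributions that includes both laws simulated in [1] (Theorem 4).

**Asynchronous algorithms.** Later work on linear-oracle methods with delays treats stochastic problems on nuclear-norm balls [6], momentum methods with delay thresholds [7], and variational inequalities [8]. These analyses use prescribed step sizes. We know of no earlier tight bound for exact line search along delayed FW directions. For gradient methods, dependence on the whole delay pattern has been expressed through the depth of a dependency graph [9] and through delay quantiles [10].

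**Lower bounds for FW.** The classical $\Omega(1/K)$ bounds [3, 4] and recent lower bounds for line search [11] concern undelayed methods. Our quadratic example replaces the orthogonal vertices in the simplex example of [3] by overlapping ones. Ordered vertices with a chosen tie rule also appear in lower bounds for online learning [12].

**Other related work.** Bounding the change of the gradient by the primal progress is central to the block-iterative analysis of Braun et al. [5]. Lemma 1 below is an affine-invariant form of that idea. Theorem 2 uses the interpolation theorem of Taylor, Hendrickx and Glineur [13]. The quantity in Theorem 3 is the reciprocal of a discrete extremal length in the sense of Duffin [14].

**Notation.** For $S\subseteq[n]$, the set curvature $C_f^{(S)}$ of [1] is the least constant such that

$$f(x+\gamma(u-x))\le f(x)+\gamma\langle\nabla f(x),u-x\rangle+\tfrac{\gamma^2}{2}C_f^{(S)}$$

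for all $\gamma\in[0,1]$ and all $x,u\in\mathcal M$ that agree outside $S$. We write $C_f=C_f^{([n])}$, assumed finite, and $C_f^\tau$ for the average of $C_f^{(S)}$ over $|S|=\tau$. The suboptimality of the iterate $x_k$ is $h_k=f(x_k)-\min_{\mathcal M}f$. The letter $c$ and the symbol $\asymp$ refer to absolute constants.

## 2 Algorithm

We study the line-search variant of the algorithm of [1], with its delay model and its rule for dropping very old answers.

> **Algorithm 1.** Given $x_0\in\mathcal M$ and a minibatch size $\tau$, for $k=0,1,\dots$:
>
> 1. Fix an oracle answer $\sigma_k\in\arg\min_{s\in\mathcal M}\langle s,\nabla f(x_k)\rangle$. Only the blocks of $\sigma_k$ that are used later need to be computed.
> 2. Draw a uniform set $S_k$ of $\tau$ blocks, and a delay $d_{k,i}$ for each $i\in S_k$. Drop block $i$ if $d_{k,i}>k/2$.
> 3. Let $s_k$ agree with $\sigma_{k-d_{k,i}}$ on each remaining block $i\in S_k$, and with $x_k$ elsewhere.
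> 4. Let $x_{k+1}$ minimize $f$ on the segment $[x_k,s_k]$.

The delays are nonnegative integers, independent of each other, of $S_k$, and of the past. They have probability mass function $p$, distribution function $F$ and mean $\kappa$. Ties in Step 1 may be broken using $k$ and the past, but not future draws. Step 4 uses the current iterate, so only the direction is stale.

Three questions guide the analysis:

- How much can delay cost in the worst case?
- Which features of the arrival order determine the cost?
- Does randomness in the delays reduce it?

The next three subsections answer them in turn. Proofs are in the appendices.

### 2.1 Main convergence results

**Theorem 1 (Primal convergence).** *For every $K\ge1$, Algorithm 1 satisfies*

$$\mathbb E h_K\le\frac cK\left[\frac{n^2}{\tau^2}C_f^\tau+\kappa^2C_f+\Big(\frac n\tau+\kappa\Big)h_0\right].$$

The first term is the undelayed rate of [1]. The second term is sharp.

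**Theorem 2 (Quadratic loss without ties).** *Let every delay equal an integer $\kappa\ge1$, and let $\tau=1$ and $n\ge(\kappa+3)^2$. For every $K\ge K_0(n,\kappa)$ there is an instance of (1) on a product of $n$ simplices with the following properties.*

1. *In some Euclidean norm, $\nabla f$ is $1$-Lipschitz and each block has diameter at most $2/n$. Hence $C_f\le4$ and $n^2C_f^1\le4$. Also $h_0\le1/n$.*
2. *With probability at least $1/2$, every oracle call and line search in the first $K$ iterations has a unique solution, and*
$$h_K\ge\frac{(\kappa+1)^2}{90K}.$$

**Relation with predefined steps:** On this instance, Theorems 1 and 4 of [1] give $O(\kappa/K)$ for predefined steps. That guarantee therefore does not extend to line search.

**Speedup:** Suppose that $T$ workers are served in rotation and each needs unit time per oracle call. Then $\kappa=T-1$, and about $Tt$ iterations are completed by time $t$. Theorem 2 gives error $\Omega(T/t)$. A single worker on the same instance has error $O(1/t)$ by Theorem 1.

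### 2.2 Effect of the arrival order

In this subsection $n=\tau=1$ and the delays form a fixed sequence with $0\le d_k\le k$. Nothing is dropped, and $s_k$ may be any minimizer of $\langle s,\nabla f(x_{k-d_k})\rangle$. Define the *modulus* of the sequence by

$$\mathcal E=\min\Big\{\sum_{k=0}^{K-1}a_k^2\ :\ a\ge0,\quad\sum_{j=k-d_k}^{k}a_j\ge1\ \text{ for all }k<K\Big\}.\tag{2}$$

**Theorem 3 (Every delay sequence).** *Fix $K\ge1$ and $d_0,\dots,d_{K-1}$.*

*(a) Every run on every instance satisfies $h_K\le 2C_f/(\mathcal E+3)$.*

*(b) Some run with $f(x)=\frac12\|x\|^2$ on a polytope satisfies $h_K\ge C_f/(512\,\mathcal E)>0$.*

Without delays $\mathcal E=K$, and (a) is the classical rate. If the objective in (2) were $\sum a_k$, its minimum would be the largest number of disjoint intervals $[k-d_k,k]$. That number is the sequential depth of the computation. The squares can make $\mathcal E$ much smaller. For $d_k=\min(k,\kappa)$, the depth has order $1+K/(\kappa+1)$, whereas $\mathcal E\asymp1+K/(\kappa+1)^2$.

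### 2.3 Convergence with random delays

We return to the random model, still with $n=\tau=1$. The slow runs above consist of many consecutive steps that point in nearly the same direction. For quadratic objectives, a random arrival order limits how long this can continue.

Call $p$ *regular* if, for some $d_{\min}\le\mu$, it vanishes below $d_{\min}$, is positive and log-concave on $[d_{\min},\mu]$, and is nonincreasing on $[\mu,\infty)$. No moment is assumed finite. Define

$$Q(t)=\sum_{u\le t}F(u),\qquad q=\min\{t:Q(t)\ge1\},\qquad \Lambda=(q+1)^2F(q).$$

Informally, $q+1$ is the typical age of the freshest answer received so far, and $1/F(q)$ is the typical time until a fresher one arrives.

**Theorem 4 (Quadratic objectives).** *Let $n=\tau=1$ and let $p$ be regular.*

*(a) For every convex quadratic $f$ and every $K\ge1$, we have $\mathbb Eh_K\le c\,\Lambda(C_f+h_0)/K$.*

*(b) For every $K\ge K_0(p)$ there are a polytope, a starting point and a tie rule for which $f(x)=\frac12\|x\|^2$ has $C_f\le2$, $h_0\le1$ and $\mathbb Eh_K\ge10^{-5}\Lambda/K$.*

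**Example 1 (Common distributions).** The following laws are regular. The Poisson and Pareto laws are those simulated in [1].

| Delay law with mean $\kappa\to\infty$ | Order of $\Lambda$ |
|---|---|
| Constant | $\kappa^2$ |
| Poisson | $\kappa^{3/2}\sqrt{\log\kappa}$ |
| Pareto (shape $2$, scale $\kappa/2$, then rounded) | $\kappa^{3/2}$ |
| Geometric | $\kappa^{1/2}$ |

**Example 2 (Extra delay can help).** For the uniform law on $\{a,\dots,a+b-1\}$, we have $\Lambda\asymp a^2/\sqrt b+\sqrt b$. So adding a uniform delay of range $a^2$ to a constant delay $a$ *reduces* the worst-case loss from order $a^2$ to order $a$.

**Remark (Ties).** Theorems 3(b) and 4(b) choose among exact oracle answers in a time-dependent way. With one block, such freedom can be necessary. Suppose the delay is constant, $f$ is strictly convex, and the oracle is a fixed function of the gradient. Then each answer is repeated $\kappa+1$ times, and the loss is linear. Theorem 2 shows that with many blocks the quadratic loss needs no ties.

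## 3 Conclusion

The linear delay bound of [1] fails under exact line search, where the sharp worst-case dependence is quadratic. For one block, the modulus $\mathcal E$ gives the worst-case rate of each delay sequence, and $\Lambda$ gives the rate of each regular distribution on quadratics. As is usual for FW lower bounds, the dimension of our examples grows with $K$. It remains open whether Theorem 4(a) extends to many blocks or to nonquadratic objectives.

## Appendix A. Convergence analysis

Write

$$\Delta_k=h_k-h_{k+1}\ge0,\quad H_k=\mathbb Eh_k,\quad e_k=\mathbb E\Delta_k,\quad G_k(u)=\langle\nabla f(x_k),x_k-u\rangle.$$

Convexity gives $G_k(\sigma_k)\ge h_k$. Optimality of the line search gives $G_{k+1}(x_k)\le0$ and $G_{k+1}(s_k)\le0$.

We use the following elementary implication for $a,b\ge0$:

$$\gamma g\le a+\tfrac{\gamma^2}2b\ \text{ for all }\gamma\in[0,1]\quad\Longrightarrow\quad g\le a+\sqrt{2ab}.\tag{3}$$

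If $2a>b$, take $\gamma=1$. If $2a\le b$, take $\gamma=\sqrt{2a/b}$ (or $\gamma\to0$ when $a=0$), which gives the stronger bound $g\le\sqrt{2ab}$.

### A.1 Primal convergence

**Lemma 1.** *For every $u\in\mathcal M$,*
$$G_k(u)-G_{k+1}(u)\le\Delta_k+\sqrt{2C_f\Delta_k}.$$
*The term $\Delta_k$ can be omitted when $\Delta_k\le C_f/2$.*

*Proof.* Let $z=x_k+\gamma(u-x_k)$. Convexity at $x_{k+1}$ gives

$$f(z)\ge f(x_{k+1})-(1-\gamma)G_{k+1}(x_k)-\gamma G_{k+1}(u)\ge f(x_{k+1})-\gamma G_{k+1}(u).$$

Curvature at $x_k$ gives $f(z)\le f(x_k)-\gamma G_k(u)+\gamma^2C_f/2$. Combine the two and apply (3). ∎

**Lemma 2.** *Let $H_k\ge0$ be nonincreasing, and let $\alpha\ge1$ and $\beta\ge0$. Suppose that*
$$H_{3N}\le\alpha H_N/N+\sqrt{\beta H_N/N}\qquad\text{for all integers }N\ge6\alpha.$$
*Then $H_K\le(21\alpha H_0+108\beta)/K$ for all $K\ge1$.*

*Proof.* Put $v(N)=NH_N$ and $\bar v=\max(7\alpha H_0,36\beta)$. For $N\ge6\alpha$ we have $v(3N)\le v(N)/2+3\sqrt{\beta v(N)}$, so $v(N)\le\bar v$ implies $v(3N)\le\bar v$. The bound $v(N)\le\bar v$ holds for $N\le N_0=\lceil6\alpha\rceil$, and hence for every $N=3^jN_0$. Monotonicity of $H$ gives $v(K)\le3\bar v$ for all $K$. ∎

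**Proof of Theorem 1.** Let $\bar G_k=\sum_{d\le k/2}p(d)\,\mathbb EG_k(\sigma_{k-d})$. Since $G_k$ is a sum over blocks, $\mathbb EG_k(s_k)=(\tau/n)\bar G_k$. The line search ensures $\Delta_k\ge\gamma G_k(s_k)-\gamma^2C_f^{(S_k)}/2$ for all $\gamma\in[0,1]$. Taking expectations and using (3),

$$\bar G_k\le\frac n\tau\Big(e_k+\sqrt{2C_f^\tau e_k}\Big).$$

In the other direction, Lemma 1 and $G_{k-d}(\sigma_{k-d})\ge h_{k-d}\ge h_k$ give

$$G_k(\sigma_{k-d})\ge h_k-\sum_{u=1}^d\Big(\Delta_{k-u}+\sqrt{2C_f\Delta_{k-u}}\Big).$$

For $k\ge4\kappa$, Markov's inequality gives $\mathbb P(d\le k/2)\ge1/2$. By Jensen's inequality,

$$\frac{H_k}2\le\frac n\tau\Big(e_k+\sqrt{2C_f^\tau e_k}\Big)+\sum_{1\le u\le k/2}\mathbb P(d\ge u)\Big(e_{k-u}+\sqrt{2C_fe_{k-u}}\Big).$$

Average this over $2N\le k<3N$, where $N\ge2\kappa$. Every index of $e$ is at least $N$, and $\sum_{j\ge N}e_j\le H_N$. So for each fixed $u\ge0$, the terms $e_{k-u}$ average to at most $H_N/N$, and their square roots average to at most $\sqrt{H_N/N}$. Since $\sum_{u\ge1}\mathbb P(d\ge u)=\kappa$, Lemma 2 applies with

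$$\alpha=2(n/\tau+\kappa),\qquad\beta=16\big(n^2C_f^\tau/\tau^2+\kappa^2C_f\big).\qquad∎$$

### A.2 Fixed delay sequences

**Proof of Theorem 3(a).** Assume $h_K>0$. Since $d_0=0$, comparison with a full step gives $h_1\le C_f/2$. Hence $\Delta_k\le C_f/2$ for $k\ge1$.

Set $a_0=1$ and $a_k=\sqrt{2C_f\Delta_k}/h_k$ for $k\ge1$. Every constraint of (2) with $k-d_k=0$ holds. If $r=k-d_k\ge1$, then Lemma 1 gives

$$h_r\le G_r(s_k)-G_{k+1}(s_k)\le\sum_{j=r}^ka_jh_j\le h_r\sum_{j=r}^ka_j.$$

So $a$ is feasible. Because $\Delta_k/h_k^2\le1/h_{k+1}-1/h_k$,

$$\mathcal E\le1+2C_f\Big(\frac1{h_K}-\frac1{h_1}\Big)\le\frac{2C_f}{h_K}-3.\qquad∎$$

### A.3 Quadratic objectives

Put $\phi=F(q)$. The next lemma, proved in Appendix C, contains all that we use about regular laws.

**Lemma 3.** *If $p$ is regular, then:*

1. *$1/\phi\le q+1\le\Lambda$;*
2. *$F(t-1)\ge(1-\phi)F(t)$ and $p(t-1)\ge(1-\phi)p(t)$ for all $t\ge q$;*
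3. *$\sum_{t<q}Q(t)\le2/\phi$.*

In this subsection $\|v\|^2=v^\top\nabla^2f\,v$, so $\mathcal M$ has diameter $\sqrt{C_f}$. Let $P(x,s)=f(x)-\min_{[x,s]}f$ be the gain of a line search from $x$ toward $s$. By (3), with $P=P(x,s)$,

$$\langle\nabla f(x),x-s\rangle\le P+\sqrt{2P}\,\|s-x\|.\tag{4}$$

The key fact is that an answer of little use at $x$ cannot carry a later iterate much farther from $x$.

**Lemma 4.** *Let $f(y)\le f(x)$, let $y'$ minimize $f$ on $[y,s]$, and put $\Delta=f(y)-f(y')$. Then*
$$\|y'-y\|^2\le2\Delta\qquad\text{and}\qquad\|y'-x\|^2\le\|y-x\|^2+6P(x,s).$$

*Proof.* We have $\Delta=\langle\nabla f(y'),y-y'\rangle+\frac12\|y-y'\|^2$, and the inner product is nonnegative. This proves the first claim.

Write $P=P(x,s)$ and consider the affine function

$$g(v)=\langle\nabla f(x),x-v\rangle=\tfrac12\|v-x\|^2+f(x)-f(v).$$

Then $\|y-x\|^2\le2g(y)$. By (4) and the triangle inequality,

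$$g(s)\le P+\sqrt{2P}\,\|s-y\|+2\sqrt{Pg(y)}\le2P+g(y)+\sqrt{2P}\,\|s-y\|.$$

Writing $y'=y+\gamma(s-y)$, we obtain

$$g(y')-g(y)=\gamma\,(g(s)-g(y))\le2P+\sqrt{2P}\,\|y'-y\|\le3P+\Delta.$$

The left side equals $\frac12\|y'-x\|^2-\frac12\|y-x\|^2+\Delta$. ∎

**Proof of Theorem 4(a).** Let $m=\lceil1/(2\phi)\rceil$, so $1/(2\phi)\le m\le1/\phi$. Call iteration $l$ *fresh* if $d_l<q+m$, and *old* otherwise. Since $1-(m-1)\phi\ge1/2$, Lemma 3(2) gives

$$\mathbb P(\text{fresh})\le2\phi,\qquad p(d)\le2p(d-u)\quad\text{for }d\ge q+m,\ 0\le u<m.\tag{5}$$

We first bound the displacement over $i\le m$ iterations. Apply the second inequality of Lemma 4 at old iterations, with $x=x_j$, and the first at fresh ones. Induction on $i$ gives

$$\|x_{j+i}-x_j\|\le\Big(6\sum_{l\text{ old}}P(x_j,s_l)\Big)^{1/2}+\sum_{l\text{ fresh}}\sqrt{2\Delta_l},$$

where the sums run over undropped $l\in[j,j+i)$.

An old undropped iteration $l=j+u$ with delay $d$ uses $\sigma_{j-(d-u)}$, where $0\le d-u\le j/2$. For each fixed $d$, this answer and $x_j$ are determined before $d_l$ is drawn. Also

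$$e_j=\sum_{d\le j/2}p(d)\,\mathbb EP(x_j,\sigma_{j-d}).\tag{6}$$

By (5) and (6), each $l$ contributes at most $2e_j$ in expectation to the old sum. Jensen's inequality for that sum and Cauchy–Schwarz for the fresh terms give

$$\mathbb E\|x_{j+i}-x_j\|\le\sqrt{12me_j}+2\sum_{l=j}^{j+i-1}\sqrt{\phi e_l}.\tag{7}$$

Next let $k\ge2q$, $d\le q$ and $s=\sigma_{k-d}$. For every $j$,

$$G_j(s)-h_j=\min_{\mathcal M}f-f(s)+\tfrac12\|s-x_j\|^2.$$

This is nonnegative at $j=k-d$, so at $j=k$ it is at least $-\sqrt{C_f}\,\|x_k-x_{k-d}\|$. With $P=P(x_k,s)$, inequality (4) yields

$$h_k\le P+\sqrt{2C_fP}+\sqrt{C_f}\,\|x_k-x_{k-d}\|.$$

Take expectations, and average over $d\le q$ with weights $p(d)/\phi$. Then average over $2N\le k<3N$, where $N\ge6\Lambda\ge q$, and put $\bar e=H_N/N$.

By (6), the average of $\mathbb EP$ is at most $\bar e/\phi$. For the displacement, split $[k-d,k)$ into at most $\lceil q/m\rceil$ pieces of length at most $m$, at offsets from $k$ that depend only on $d$. Applying (7) to each piece gives

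$$H_{3N}\le\frac{\bar e}\phi+\sqrt{C_f\bar e}\,\Big(\sqrt{2/\phi}+\lceil q/m\rceil\sqrt{12m}+2q\sqrt\phi\Big).$$

By Lemma 3(1), we have $1/\phi\le\Lambda$, and the bracket is at most $(\sqrt2+\sqrt{24}+\sqrt{12}+2)\sqrt\Lambda\le12\sqrt\Lambda$. Lemma 2 applies with $\alpha=\Lambda$ and $\beta=144\Lambda C_f$. ∎

## Appendix B. Proofs of the lower bounds

Let $w_t\in L^2(\mathbb R)$ be the indicator of $[t-1,t]$. We call it the *window at position $t$*. In this appendix $\|\cdot\|$ is the $L^2$ norm.

### B.1 Sliding windows

Given $0<R\le1/2$ and a finite set $\mathcal T\subset[0,\infty)$, consider the finite-dimensional instance

$$f(x)=\tfrac12\|x\|^2,\qquad x_0=\sqrt R\,w_{-1},\qquad\mathcal M=\operatorname{conv}\big(\{0,x_0\}\cup\{w_t:t\in\mathcal T\}\big).\tag{8}$$

All its points are nonnegative functions of norm at most one. Hence $C_f\le2$ and $h_0=R/2$. Any window in $\mathcal M$ that is orthogonal to $x$ is an exact oracle answer at $x$.

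**Lemma 5.** *Suppose that every undropped iteration $k$ has $s_k=w_{t_k}$ for some $t_k\in\mathcal T$. Then each such iteration satisfies $\Delta_k\le R^2\rho_k^2$, where*
$$\rho_k=\min\Big\{1,\ \min_j\big[4|t_k-t_j|+2R(k-j-1)\big]\Big\}$$
*and $j$ ranges over earlier undropped iterations.*

*Proof.* Put $R_k=\|x_k\|^2\le R$ and $G=G_k(s_k)=R_k-\langle x_k,s_k\rangle\le R$. If $G\le0$, the iterate does not move.

If $G>0$, then $\|s_k-x_k\|^2\ge1-R_k\ge1/2$. The step size is $G/\|s_k-x_k\|^2\le2R$, the gain is $\Delta_k\le G^2$, and $\langle x_{k+1},s_k\rangle=R_{k+1}$. So in both cases $\langle x_{k+1},s_k\rangle\ge R_{k+1}$.

Each iterate is a convex combination of $x_0$ and the windows used so far. Consider the total weight of windows whose positions lie in a fixed interval of length $1/2$. It can increase only at a step $j$ that moves toward one of them. Each of these windows has inner product at least $1/2$ with $s_j$. So just after that step, their total weight is at most $2\langle x_{j+1},s_j\rangle\le2R$.

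It follows that $0\le x_k\le4R$ almost everywhere on $[-1,\infty)$. Therefore $t\mapsto\langle x_k,w_t\rangle$ is $4R$-Lipschitz for $t\ge0$. Finally, nonnegativity and the step-size bound give

$$\langle x_k,s_j\rangle\ge(1-2R)^{k-j-1}R_{j+1}\ge R_k-2R^2(k-j-1).$$

Combining the last two facts gives $G\le R\rho_k$. ∎

**Proof of Theorem 3(b).** Let $a$ attain (2). Use (8) with $t_k=a_0+\dots+a_k$ and $R=1/(64\mathcal E)$. Note that $a_0\ge1$, so $\mathcal E\ge1$.

By the constraints of (2), every window used before iteration $k-d_k$ has position at most $t_k-1$. So $s_k=w_{t_k}$ is an exact answer at $x_{k-d_k}$. We have $\rho_0=1\le a_0$, and the choice $j=k-1$ gives $\rho_k\le4a_k$ for $k\ge1$. Hence

$$h_K\ge\frac R2-16R^2\mathcal E=\frac1{256\,\mathcal E}\ge\frac{C_f}{512\,\mathcal E}.\qquad∎$$

**Proof of Theorem 4(b).** Let $L=\lceil(q+1)/2\rceil$ and $R=\Lambda/(24000K)$. Use (8), with $\mathcal T$ the set of multiples of $1/L$ in $[0,K]$. Define

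$$\sigma_k=w_{A_k},\qquad A_0=0,\qquad A_{k+1}=\max\{A_k+1/L,\ t_k+1\},$$

where $t_k=A_{r_k}$ and $r_k=k-d_k$. The second entry of the maximum is omitted if iteration $k$ is dropped. This rule uses only the past. It is exact, because all windows used before iteration $k$ have position at most $A_k-1$.

*Step 1: unusually short delays.* The excess $\xi_k=A_{k+1}-A_k-1/L$ lies in $[0,1]$. Since $A_k-t_k\ge d_k/L$, it vanishes unless $d_k\le L-2$. By Lemma 3(3),

$$\frac2\phi\ge\sum_{t<q}Q(t)\ge F(L-2)\frac{(q-L+2)^2}2\ge F(L-2)\frac{(q+1)^2}8.$$

Thus $\mathbb E\xi_k\le16/\Lambda$.

*Step 2: record arrivals.* Let $\bar r_k$ be the largest $r_j$ over undropped $j<k$, or $0$ if there is none. An undropped iteration is a *record* if $r_k>\bar r_k$. Put $V_k=r_k-\bar r_k$ at records and $V_k=0$ otherwise.

The age $U_k=k-\bar r_k\le k$ is independent of $d_k$, and

$$V_k^2\le(U_k-d_k)_+^2\le2\sum_{0\le t<U_k}(t+1-d_k)_+.$$

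Since $\mathbb E(t+1-d_k)_+=Q(t)$, we get $\mathbb EV_k^2\le2\sum_{t<k}Q(t)\,\mathbb P(U_k>t)$.

Let $t\le k/2$. If $d_{k-i}\le t-i$ for some $1\le i\le t$, then that iteration is not dropped and $U_k\le t$. Hence

$$\mathbb P(U_k>t)\le\prod_{u<t}(1-F(u))\le e^{-Q(t-1)}.$$

We split the sum over $t$ into three ranges.

- The terms with $t<q$ total at most $2/\phi$, by Lemma 3(3).
- For $t=q+i\le k/2$, use $Q(t)\le1+Q(t-1)$ and $Q(t-1)\ge i\phi$. Since $(1+s)e^{-s}$ is decreasing, these terms total at most $\sum_{i\ge0}(1+i\phi)e^{-i\phi}\le3/\phi$.
- The terms with $t>k/2$ total at most $k^2e^{-Q(\lfloor k/2\rfloor-1)}$, which tends to zero.

Therefore $\limsup_k\mathbb EV_k^2/L^2\le10/(\phi L^2)\le40/\Lambda$.

At a record, the largest position used advances by

$$J_k=A_{r_k}-A_{\bar r_k}=V_k/L+Y_k,\qquad Y_k=\sum_{\bar r_k\le j<r_k}\xi_j.$$

All earlier positions used are at most $A_{\bar r_k}$. So by induction, $A_j\le A_{\bar r_k}+1+(j-\bar r_k)/L$ for $\bar r_k\le j\le k$. This shows $Y_k\le1$, and hence $J_k^2\le2V_k^2/L^2+2Y_k$. The index ranges defining different $Y_k$ are disjoint, so

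$$\mathbb E\sum_{\text{records}}J_k^2\le112K/\Lambda+o(K).\tag{9}$$

*Step 3: all arrivals.* For undropped $k$, let $\tilde\eta_k$ be the distance from $t_k$ to the set consisting of $0$ and the earlier positions used. Track the sum of the squared gaps between consecutive points of this set.

A record raises this sum by $J_k^2=\tilde\eta_k^2$. Any other arrival either repeats a point or splits a gap into lengths $u,v$. A split lowers the sum by $2uv\ge2\tilde\eta_k^2$. The sum stays nonnegative, so $\sum\tilde\eta_k^2\le\frac32\sum J_k^2$.

Let $\eta_k=\min\{1,\min_j|t_k-t_j|\}$, with $j<k$ undropped. If $t_k\ge1$, then $\eta_k\le\tilde\eta_k$. There are at most $L$ positions below $1$, and a repeated position has $\eta_k=0$. So (9) gives

$$\mathbb E\sum\eta_k^2\le168K/\Lambda+o(K).$$

If $|t_k-t_j|<1$, then $j\ge r_j\ge r_k-L$, so $k-j\le d_k+L$. Consequently

$$\rho_k\le4\eta_k+\min\{1,\,2R(d_k+L)\}.$$

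As $K\to\infty$ we have $R\to0$, so the last term has mean square $o(1)$ by dominated convergence. For large $K$ it follows that

$$\mathbb E\sum\rho_k^2\le32\cdot168\,K/\Lambda+o(K)\le6000K/\Lambda.$$

Lemma 5 now gives $\mathbb Eh_K\ge R/2-6000R^2K/\Lambda=R/4\ge10^{-5}\Lambda/K$. ∎

### B.2 The example without ties

We use the following result of [13].

**Interpolation theorem.** *Let $|\cdot|$ be a Euclidean norm with dual $|\cdot|_*$. Assign an affine function $\ell_x$ to each point $x$ of a finite set. There is a convex function with $1$-Lipschitz gradient whose tangent at each $x$ is $\ell_x$ if and only if all pairs $x,y$ satisfy*

$$D(y,x):=\ell_y(y)-\ell_x(y)\ \ge\ \tfrac12|\nabla\ell_x-\nabla\ell_y|_*^2.\tag{10}$$

**Proof of Theorem 2.** We prescribe a family of runs and their tangents, verify (10), and then check that the algorithm follows those runs.

Put $L=\kappa+1\ge2$ and $B=\lceil\sqrt K\rceil$. Asymptotic notation refers to $K\to\infty$ with $n$ and $L$ fixed. The first $2\kappa$ iterations are dropped. Write $z_t=x_{2\kappa+t}$. The step from $z_{t-1}$ to $z_t$ uses a uniform block $b_t$ and the oracle answer at $z_{\max(t-L,0)}$. Since $f(x_K)\ge f(z_K)$, it suffices to bound $f(z_K)$ from below.

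*Step 1: the domain and the runs.* Each block is the simplex

$$\Big\{(y_{ij})_{0\le j\le K+L}\ :\ y_{ij}\ge0,\ \sum_jy_{ij}\le1\Big\}.$$

A block has *label $j$* if it equals the $j$th unit vector. Let $X_j(y)=\sum_iy_{ij}$, and define

$$Wy=\frac1n\sum_{i,j}y_{ij}\,w_{2j/L},\qquad|y|^2=\|Wy\|^2+\frac1{n^2}\sum_{i,j}y_{ij}^2.$$

Each block has diameter at most $2/n$ in this norm. The functional $y\mapsto\langle\psi,Wy\rangle$ has dual norm at most $\|\psi\|$. Each coordinate functional has dual norm at most $n$.

Initially all labels are $0$. In the prescribed run, step $t$ gives block $b_t$ the label $\max(t,L)$. Call $(b_1,\dots,b_K)$ *good* if its first $L+2$ entries are distinct and every $B$ consecutive entries include all blocks. For large $K$, a sequence fails to be good with probability at most

$$\binom{L+2}2\frac1n+nK(1-1/n)^B\le\frac12.$$

A *state of time $t$* is a point $z_t$, with $0\le t\le K$, of the prescribed run of a good sequence. It is *early* if $t\le L+1$, and *late* otherwise. We record three facts.

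- An early state has $X_0=n-t$. A late state has $X_0\le n-L-2$ and largest label $t$. So a state determines its time.
- A late state also determines $b_{t-1}$, which we call its *pivot*. The pivot is the block with label $t-1$ if there is one, and otherwise the block with label $t$.
- At time $t\ge L$, all labels lie in $(t-B,t]$.

*Step 2: the tangents.* Set

$$\theta=\frac{L^2}{30K},\qquad\delta=\frac{\theta}{6K}=\frac{5\theta^2}{L^2},\qquad\varepsilon=K^{-5/4},\qquad\theta_t=\theta-3\delta t\in[\theta/2,\theta].$$

Thus $\delta\ll\varepsilon\ll\theta$. Define the trapezoid

$$\psi_t(r)=\Big(1-\operatorname{dist}\big(r,\,[2(t-B)/L-1,\ 2t/L]\big)\Big)_+.$$

The inner product $\langle\psi_t,w_{2j/L}\rangle$ always lies in $[0,1]$. It equals $1$ for $t-B\le j\le t$, is at most $1-2/L^2$ for $j>t$, and vanishes for $j\ge t+L$. Also $\|\psi_t\|^2=O(B)$. Since $\psi_{t-1}$ is a translate of $\psi_t$ by $2/L$, and $\|\psi_t'\|=\sqrt2$,

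$$\|\psi_t-\psi_{t-1}\|\le2\sqrt2/L.\tag{11}$$

At the origin let $\ell=0$. At an early state of time $t$, put $c_t=L+2-t$ and $Z(y)=X_0(y)-(n-L-2)$, and let

$$\ell(y)=2\theta\big(2c_tZ(y)-c_t^2\big)-\varepsilon X_{t+L}(y).$$

Its value at that state is $2\theta c_t^2\ge2\theta$. At a late state of time $t$ with pivot $i$, let

$$\ell(y)=\theta_t\langle\psi_t,Wy\rangle+\varepsilon(y_{i,t-1}+y_{i,t}-1)-\delta y_{i,t}-\delta X_t(y)-\varepsilon X_{t+L}(y).\tag{12}$$

Its value at that state is $\theta_t-\delta$ if the pivot has label $t-1$, and $\theta_t-2\delta$ if the pivot has label $t$. Both values are at least $\theta/3$. On $\mathcal M$, every term of (12) after the first is nonpositive.

*Step 3: the interpolation inequalities.* Every prescribed gradient has squared dual norm $O(B/K^2)=o(\varepsilon)$. So for large $K$, (10) holds whenever $D(y,x)\ge\varepsilon/2$. It also holds when $\ell_x=\ell_y$. Assume therefore that $\ell_x\ne\ell_y$.

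If $x$ is the origin, then $D(y,x)\ge\theta/3$.

Let $x$ be early, of time $t$. If $y$ is early, of time $t'\ne t$, then $D(y,x)\ge2\theta(c_t-c_{t'})^2\ge2\theta$. If $y$ is late or the origin, then $Z(y)\le0$, and again $D(y,x)\ge2\theta$.

Let $x$ be late, with time $t$ and pivot $i$. If $y$ is the origin, then $D(y,x)=\varepsilon$. If $y$ is early, then $D(y,x)\ge\theta$. If $y$ is late, of time $t'$, there are four cases.

1. Suppose $t'>t+B+L$. All labels of $y$ exceed $t+L$, so $\ell_x(y)\le0$ and $D(y,x)\ge\theta/3$.
2. Suppose $t<t'\le t+B+L$. Some label exceeds $t$, so $\langle\psi_t,Wy\rangle\le1-2/(nL^2)$. Hence $D(y,x)\ge\theta/(nL^2)-O(B\delta)\ge\varepsilon$.
3. Suppose $t'\le t$ and block $i$ of $y$ has neither label $t-1$ nor label $t$. Then $D(y,x)\ge\varepsilon-2\delta$.
4. In the remaining case $t'\in\{t-1,t\}$. If $t'=t-1$, then $D(y,x)\ge\theta_{t-1}-2\delta-\theta_t=\delta$. If $t'=t$, then $i$ is not the pivot of $y$. So block $i$ has label $t$ and the pivot of $y$ has label $t-1$, which gives $D(y,x)=(\theta_t-\delta)-(\theta_t-2\delta)=\delta$.

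Only case 4 needs a finer estimate. There, by (11),

$$|\nabla\ell_x-\nabla\ell_y|_*\le\frac{2\sqrt2\,\theta}L+O(\delta\sqrt B+\varepsilon)=(1+o(1))\frac{2\sqrt2\,\theta}L.$$

Half the square of this bound is $(4+o(1))\theta^2/L^2\le\delta$. This proves (10).

Let $f$ be an interpolant. Its tangent at the origin is zero, so $\min f=0$. Also $h_0=2\theta(L+2)^2\le1/n$ for large $K$.

*Step 4: the algorithm follows the prescribed run.* At a state of time $t$, the coefficient of $y_{i,t+L}$ in the tangent is $-\varepsilon$ for every block $i$. All other coefficients are nonnegative, because $\theta_t/n>2\delta$. So every block oracle has the unique answer with label $t+L$.

Fix a good sequence and suppose that the run is as prescribed up to time $t-1$. Then step $t$ searches the segment from $z_{t-1}$ to the prescribed $z_t$. We claim that $\ell_{z_t}(z_{t-1})>\ell_{z_t}(z_t)$. For early $z_t$, this holds because $Z$ decreases by one. For late $z_t$, it holds because $\ell_{z_t}(z_{t-1})=\theta_t$.

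Since $f\ge\ell_{z_t}$, with equality at $z_t$, the endpoint $z_t$ is the unique minimizer on the segment. By induction the whole run is as prescribed, and $f(z_K)\ge\theta/3=L^2/(90K)$. ∎

## Appendix C. Proofs of other technical results

**Proof of Lemma 3.** Part 1 follows from $1\le Q(q)\le(q+1)\phi$.

On $[d_{\min},\mu]$, the ratio $F(t)/p(t)=\sum_{i\ge0}p(t-i)/p(t)$ is nondecreasing by log-concavity. On $[\mu,\infty)$, the ratio $p(t)/F(t)$ is nonincreasing because $p$ is. Hence

$$\lambda_t=\frac{F(t-1)}{F(t)}=1-\frac{p(t)}{F(t)}$$

is nondecreasing for $t\ge d_{\min}$. It follows that $1\le Q(q)\le\phi\sum_{i\ge0}\lambda_q^i$, so $\lambda_q\ge1-\phi$. This proves the inequality for $F$ in part 2.

The inequality for $p$ is immediate if $p(t-1)\ge p(t)$. Otherwise $t\le\mu$. With $\nu=p(t-1)/p(t)<1$, log-concavity gives $F(t)\le p(t)/(1-\nu)$. So $1-\nu\le1-\lambda_t\le\phi$.

For part 3, monotonicity of $\lambda_t$ shows that $Q(t)/F(t)=\sum_{i\ge0}F(t-i)/F(t)$ is nondecreasing. Since $Q(q)<2$, we have $Q(t)\le2F(t)/\phi$ for $t<q$. Sum this and use $Q(q-1)<1$. ∎

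**Proofs of the examples.** The constant, uniform, geometric and Poisson laws are log-concave, hence regular. The rounded Pareto mass function decreases from its second support point onward, so it is regular with $\mu=d_{\min}+1$.

*Constant.* Here $q=\kappa$ and $\phi=1$.

*Uniform.* For $0\le u<b$ we have $F(a+u)=(u+1)/b$. So $q-a+1\asymp\sqrt b$ and $\phi\asymp b^{-1/2}$.

*Geometric.* For $t\le\kappa$ we have $F(t)\asymp(t+1)/\kappa$. So $q\asymp\sqrt\kappa$ and $\phi\asymp\kappa^{-1/2}$.

*Pareto.* For $(\kappa-1)/2\le t\le\kappa$ we have $F(t)=1-(\kappa/(2t+1))^2\asymp(2t+1-\kappa)/\kappa$. So $q-\kappa/2\asymp\sqrt\kappa$ and $\phi\asymp\kappa^{-1/2}$.

*Poisson.* Let $t=\kappa-z\sqrt\kappa$ with $1\le z\le2\sqrt{\log\kappa}$. The ratio $p(t-i-1)/p(t-i)=(t-i)/\kappa$ is at most $1-z/\sqrt\kappa$. For $0\le i\le\sqrt\kappa/z$ it is at least $1-2z/\sqrt\kappa$. Hence

$$F(t)\asymp p(t)\sqrt\kappa/z,\qquad Q(t)=\sum_{i\ge0}(i+1)p(t-i)\asymp p(t)\,\kappa/z^2.$$

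Stirling's formula gives $p(t)\asymp\kappa^{-1/2}e^{-z^2/2}$. So $Q$ crosses $1$ at $z\sim\sqrt{\log\kappa}$, and $q\sim\kappa$. Since $1\le Q(q)<2$, we obtain $\phi\asymp\sqrt{(\log\kappa)/\kappa}$.

Substituting these values into $\Lambda=(q+1)^2\phi$ gives the stated orders. ∎
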